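# The minimax rate of Nash equilibrium learning with lossy bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast any algorithm can learn the Nash equilibrium of a strongly monotone game when player $i$ receives its exact utility value with probability $p_i$ and nothing otherwise. The known $k^{-1/2}$ lower bound needs observation noise, so it does not apply to this model. We show that the opponents' exploration takes the place of noise, and that removing it costs about as much as letting the players probe in turn. Up to constant factors, the minimax mean-square error at round $k$ is bounded on both sides by

$$\min\Big\{\sum_{i}\frac{e^{-p_iT_i}}{\sqrt{1+p_ik}}\ :\ T_i\ge0,\ \sum_iT_i\le T\Big\}.$$

The upper bound has $T=ck$ and is attained without communication. The lower bound holds even for centralized algorithms, with $T$ larger by at most a logarithmic factor. For $N$ players with a common probability $p$, a retuned Online Gradient Descent with lossy bandits (OGD-lb) is therefore minimax optimal for roughly the first $N/p$ rounds. In the long run the optimal error decays geometrically, with time constant roughly $\sum_i1/p_i$.

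## 1. Introduction

Online learning lets non-cooperative agents adapt their actions without a model of their environment. When the agents repeatedly play a strongly monotone game, the usual performance measure is the mean-square distance between the action profile and the Nash equilibrium. How fast it can decrease depends on the available feedback.

With *bandit feedback*, a player observes only its realized utility. Using the one-point estimator of [3], Bravo et al. [4] obtained the rate $\mathcal O(k^{-1/3})$. The exponent was improved to $1/2$ by Drusvyatskiy et al. [5], Tatarenko and Kamgarpour [6], and Ba et al. [7]. Its optimality is usually justified by Shamir's lower bound [8], which concerns one agent with noisy function values. The lower bound of Fiegel et al. [9] for matrix games also relies on random observations.

Feedback can also be *lost*. Zhou et al. [2] considered lost gradients. Liu, Lei, Yi and Hong [1] considered lost utility values, proposed OGD-lb, and gave the rate $\mathcal O(k^{-2\min\{\beta,1/6\}})$ for $\beta$-strongly monotone games. They argue that multi-point estimators are unavailable or too expensive in games, because the opponents keep moving. They also emphasize that their rate has the same order as the lossless rate of [4]. The coordination needed for two-point estimates is likewise raised in [5, Section 4].

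However, the values received in [1] are exact. If all opponents stand still, a player can compute its gradient from a few receptions. The limits of this model thus depend on how many players can obtain such undisturbed comparisons in a given time. Lossy channels make this question harder, since a coordinator can choose new profiles to exploit the receptions that happened to succeed. On erasure broadcast channels, this use of acknowledgments is known to beat time sharing [14].

Motivated by these observations, we determine how far the rate in [1] can be improved. The contributions are as follows.

1) We prove a lower bound for all algorithms, numbers of players, reception probabilities and horizons. To our knowledge, it is the first to exhibit the $k^{-1/2}$ barrier in strongly monotone games without observation noise, and the first to quantify the joint cost of the players' losses.

2) We give an algorithm without communication that matches this bound up to a logarithmic factor in the number of rounds. The factor is constant when the $p_i$ are bounded away from zero.

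3) We show that a retuned OGD-lb is optimal up to a constant over a long initial period. In the long run the costs $1/p_i$ of the channels add up, whereas with gradient feedback only the worst channel matters.

The proof uses nested functions in the manner of Nemirovski and Yudin [10], a standard change of measure, and Han's inequality [11]. The related edge-isoperimetric inequality was used for payoff queries in finite games in [12, 13]. The main new ingredient is Lemma 2, which limits the comparisons that adaptive play can produce over lossy channels.

Section 2 formulates the problem and Section 3 describes the algorithms. Sections 4 and 5 contain the results and their proofs. Section 6 gives an example, and Section 7 concludes.

*Notations:* The players are $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. We write $\|\cdot\|$ for the Euclidean norm, $P_{\mathcal A}$ for the projection onto $\mathcal A$, $\mathbf e_l$ for the $l$th unit vector, and $x^{(1)}$ for the first coordinate of $x$. Also $\ln^+=\max\{\ln,0\}$. The positive constants $c,C,C_1,\dots$ depend only on the parameters $\beta,L,G,D,d$ below, **never on $N$, $k$ or the $p_i$**. The values of $c$ and $C$ may change between occurrences.

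## 2. Problem formulation

### 2.1. Strongly Monotone Games with Lossy Bandits

Fix $0<\beta<L$, $D\ge1$, $G\ge LD^2$ and an integer $d$. Player $i$ has a compact convex action set $\mathcal A_i\subset\mathbb R^{d_i}$, with $1\le d_i\le d$. This set contains the unit ball and lies in the ball of radius $D$, both centered at the origin. Let $\mathcal A=\prod_i\mathcal A_i$.

**Assumption 1.** Each utility $u_i:\mathcal A\to[-G,G]$ is continuous, and is concave and continuously differentiable in $a_i$. The pseudo-gradient $g=(g_i)_i=(\nabla_{a_i}u_i)_i$ satisfies, for all $a,a'\in\mathcal A$,

$$\|g(a)-g(a')\|\le L\|a-a'\|,\qquad \langle g(a)-g(a'),a-a'\rangle\le-\beta\|a-a'\|^2 .$$

Denote this class by $\mathfrak G$. It is the setting of [1, Theorem 3], with normalized action sets and one Lipschitz constant for the whole map $g$. Each game has a unique Nash equilibrium $a^*$, characterized by $\langle g(a^*),a-a^*\rangle\le0$ for all $a\in\mathcal A$.

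At round $k$ the players apply a profile $\hat a_k\in\mathcal A$. Player $i$ then observes $I_i^k\in\{0,1\}$. If $I_i^k=1$, it *receives* the exact value $u_i(\hat a_k)$.

**Assumption 2.** The $I_i^k$ are independent of each other and of the algorithm's randomization, and $\mathbb E[I_i^k]=p_i\in(0,1]$.

### 2.2. Minimax Error of Learning Algorithms

A *centralized algorithm* chooses $\hat a_k$ as a measurable function of a random seed and the earlier observations of all players. It may know the action sets, the class parameters, the $p_i$ and the horizon. Every distributed algorithm is a special case. Define

$$\mathcal R(k)=\inf_{\text{centralized algorithms}}\ \sup_{\mathfrak G}\ \mathbb E\|\hat a_k-a^*\|^2 .$$

Our bounds involve $p_{\min}=\min_ip_i$ and the quantities

$$s_i(k)=(1+p_ik)^{-1/2},\qquad H=\sum_i\frac1{p_i},\qquad \Lambda=\min\Big\{N,\ \frac1{p_{\min}},\ \ln(eH)\Big\},$$

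$$\Psi(k,T)=\min\Big\{\sum_is_i(k)e^{-p_iT_i}:\ T_i\ge0,\ \sum_iT_i\le T\Big\}. \tag{1}$$

One can read $s_i(k)$ as the error of player $i$ when everyone explores at once, and $T_i$ as the time in which it explores alone.

We abbreviate $\Psi(K)=\Psi(K,K)$, which is non-increasing in the real variable $K>0$. The optimality conditions for (1) give the water-filling formula

$$\Psi(K)=\sum_i\min\Big\{s_i(K),\frac{\nu_K}{p_i}\Big\},\quad\text{where $\nu_K>0$ solves}\quad \sum_i\frac1{p_i}\ln^+\frac{p_is_i(K)}{\nu_K}=K. \tag{2}$$

## 3. Online learning with time-shared probes

### 3.1. One-Point Estimation

Given an intended profile $x\in\mathcal A$ and radii $\delta_i\in[0,1]$, draw independent $\lambda_i$ uniformly from the unit spheres and put

$$\hat a_i=(1-\delta_i)x_i+\delta_i\lambda_i\in\mathcal A_i,\qquad \hat g_i=\frac{d_i}{\delta_i}u_i(\hat a)\lambda_i\quad(\text{if }\delta_i>0). \tag{3}$$

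OGD-lb [1] applies (3) at $x=a_k$ with a common radius $\delta_k$, and sets $a_{i,k+1}=P_{\mathcal A_i}(a_{i,k}+I_i^k\gamma_{i,k}\hat g_{i,k})$.

### 3.2. Learning Process

Let $\kappa=\beta^2/L^2$, $\gamma=\beta/L^2$ and $b_0=\ln(4(d+1)/\kappa)$. Let $j_0$ be the least integer with $(1-\kappa/4)^{j_0}\le1/8$. For $S\subseteq\mathcal N$, an integer $n\ge0$ and $\delta\in(0,1]$, the routine $\mathrm{Step}(S,n,\delta)$ updates $x$ in three parts.

- **(Common phase)** For $n$ rounds, each $i\notin S$ with $p_in\ge1$ uses (3) with $\delta_i=s_i(n)^{1/2}$ and fresh directions. It forms the estimate $\tilde g_i=(p_in)^{-1}\sum_tI_i^t\hat g_{i,t}$. Every other player $j$ applies $x_j$.
- **(Solo phase)** The players in $S$ take turns. Player $i$ applies each of the actions $y_0=(1-\delta)x_i$ and $y_l=y_0+\delta\mathbf e_l$, $1\le l\le d_i$, for $\lceil b_0/p_i\rceil$ rounds, while the others apply $x_{-i}$. If it receives all $d_i+1$ values, it forms $\tilde g_i$ with coordinates $(u_i(y_l,x_{-i})-u_i(y_0,x_{-i}))/\delta$.
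- **(Update)** Each player that has an estimate sets $x_i\leftarrow P_{\mathcal A_i}(x_i+\gamma\tilde g_i)$.

> **Algorithm 1** (Gradient play with time-shared probes)
>
> 1: choose $x\in\mathcal A$
>
> 2: **for** each epoch $K=1,2,4,\dots$ **do**
>
> 3: $\quad\ell_K\leftarrow$ the least integer $\ell\ge1$ with $4^\ell\Psi(K)\ge\Psi(K/2)$
>
> 4: $\quad$**for** each stage $\ell=\ell_K,\ell_K-1,\dots,1$ **do**
>
> 5: $\qquad S_\ell\leftarrow\{i:p_is_i(K)>2^\ell\nu_K\}$ and $n_\ell\leftarrow\lfloor2^{-\ell}K\rfloor$
>
> 6: $\qquad$run $\mathrm{Step}\big(S_\ell,n_\ell,\sqrt{\Psi(K)/N}\big)$ a total of $j_0$ times

The schedule is deterministic and depends only on the class parameters and the pairs $(p_j,d_j)$. The players need these numbers and a common clock, but exchange no messages.

## 4. Main Results

### 4.1. Lower Bound

The central result is proved in Section 5.2.

**Theorem 1 (Lower bound for all algorithms).** *Under Assumption 2, for all $N\ge2$, all $p_1,\dots,p_N$ and all $k\ge1$,*

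$$\mathcal R(k)\ \ge\ c\,\Psi(k,C\Lambda k).$$

*The bound holds already for the games in $\mathfrak G$ of the form $u_i(a)=-f_i(a_i)+h_i(a_{-i})$ with $f_i,h_i\in C^\infty$.*

**Remark 1.** In these games every player has a dominant action. The term $h_i$ changes what player $i$ observes but not what it prefers. As in [1, 4, 5], no bound is imposed on the derivatives of $u_i$ with respect to $a_{-i}$, and the construction uses this freedom. The hard game may depend on the algorithm and on $k$.

### 4.2. Rate Analysis

The next theorem shows that only the factor $\Lambda$ and the constants in Theorem 1 could be improved. See Sections 5.3 and 5.4 for the proofs.

**Theorem 2 (Upper bound).** *Under Assumptions 1 and 2, the profiles applied by Algorithm 1 satisfy*

$$\mathbb E\|\hat a_k-a^*\|^2\le C\,\Psi(k,ck)\qquad\text{for all }k\ge1 .$$

**Corollary 1 (Two regimes).** *(i) If $p_i=p$ for all $i$, then for all $k\ge1$,*

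$$\frac{cN}{\sqrt{1+pk}}\,e^{-C\Lambda pk/N}\ \le\ \mathcal R(k)\ \le\ \frac{CN}{\sqrt{1+pk}}\,e^{-cpk/N}.$$

*(ii) For arbitrary $p_1,\dots,p_N$,*

$$\frac cH\le\liminf_{k\to\infty}\frac{-\ln\mathcal R(k)}k\le\limsup_{k\to\infty}\frac{-\ln\mathcal R(k)}k\le\frac{C\Lambda}H .$$

**Remark 2.** The sum $H$ is specific to bandit feedback. Suppose instead that players receive gradients, and take a projected step of size $\gamma$ at each reception. By (12) below, the expectation of $\sum_i\|x_i-a_i^*\|^2/p_i$ then contracts by a factor $1-\kappa p_{\min}$ per round. The time constant is $\mathcal O(1/p_{\min})$, which can be $N$ times smaller than $H$.

### 4.3. Optimality of OGD-lb

The last result shows that taking turns brings no gain in order until $k$ is about $N/p$. Its upper bound adapts the lossless rates of [5, 6], and is proved in Section 5.5.

**Theorem 3 (Optimality in the polynomial regime).** *Let Assumptions 1 and 2 hold with $p_i=p$. Run OGD-lb with $\gamma_{i,k}=2/(\beta p(k+1))$ and $\delta_k=(1+pk)^{-1/4}$. Then*

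$$\mathbb E\|\hat a_k-a^*\|^2\le CN(1+pk)^{-1/2}\qquad\text{for all }k\ge1.$$

*In particular, its error is at most $C\,\mathcal R(k)$ for every $k\le N/(p\Lambda)$.*

## 5. Proof of Main Results

### 5.1. Preliminary Analysis

**Lemma 1.** *The estimator (3) satisfies $\|\hat a-x\|^2\le4D^2\sum_j\delta_j^2$ and*

$$\sum_{i:\delta_i>0}\|\mathbb E\hat g_i-g_i(x)\|^2\le C\sum_j\delta_j^2 .$$

**Proof.** The first claim follows from $\|\lambda_i-x_i\|\le2D$. By the divergence theorem, as in [3], $\mathbb E\hat g_i=\mathbb E\,g_i((1-\delta_i)x_i+\delta_iw,\hat a_{-i})$, where $w$ is independent and uniform on the unit ball. Hence $\|\mathbb E\hat g_i-\mathbb Eg_i(\hat a)\|\le2L\delta_i$. Moreover, $\|\mathbb Eg(\hat a)-g(x)\|^2\le L^2\mathbb E\|\hat a-x\|^2$. These two bounds give the second claim. ∎

Call two profiles *$i$-neighbors* if they differ in the action of player $i$ and in no other action. Consider random profiles $z_1,\dots,z_b$ and a filtration $(\mathcal F_t)$. Assume that $z_t$ is $\mathcal F_t$-measurable, and that $(I_i^t)_i$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$.

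Player $i$ has a *match* at round $t$ if this is its first reception at the profile $z_t$, and it has received earlier at an $i$-neighbor of $z_t$.

**Lemma 2 (Probing budget).** *The numbers $Y_i$ of matches satisfy*

$$\sum_i\frac{\mathbb EY_i}{p_i}\le15\,b\ln(eb).$$

**Proof.** For a visited profile $z$, let $n(z)$ be the number of visits to $z$, and let $n_i(z)$ be the total number of visits to its $i$-neighbors. Let $X_i(z)$ indicate that $i$ receives at least once at an $i$-neighbor of $z$. Put

$$W_i=\sum_z\min\{n(z),1/p_i\}\,X_i(z).$$

*Step 1: reduction to $W_i$.* Fix $i$, and call round $t$ early if it is among the first $\lfloor1/p_i\rfloor$ visits to $z_t$. Consider the event that $t$ is early and $i$ has already received at an $i$-neighbor of $z_t$. This event belongs to $\mathcal F_t$ and occurs for at most $W_i$ rounds. An early match requires both this event and $I_i^t=1$. Thus the expected number of early matches is at most $p_i\mathbb EW_i$.

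Each profile $z$ carries at most one match of $i$. If that match is not early, then $z$ contributes $1/p_i$ to $W_i$. There are therefore at most $p_iW_i$ such matches, and

$$\mathbb EY_i/p_i\le2\,\mathbb EW_i. \tag{4}$$

*Step 2: no profile has many lucky neighbors.* We construct a random variable $Z\ge0$ with $\mathbb EZ\le3\ln b$ such that, for all visited $z$,

$$\sum_i\min\Big\{1,\frac1{p_in(z)}\Big\}X_i(z)\le2+Z+3\sum_i\min\Big\{1,\frac{n_i(z)}{n(z)}\Big\}. \tag{5}$$

Consider the $b^2(b-1)$ indices $\alpha=(\tau,\tau',\iota,n)$ with $1\le\tau<\tau'\le b$, $\iota\in\{1,2\}$ and $1\le n\le b$. If $z_\tau$ and $z_{\tau'}$ differ in the actions of exactly two players, they have exactly two common neighbors. Let $z^\alpha$ be the one obtained from $z_\tau$ by changing the action of the $\iota$th of these players.

Let $\pi_i^t$ indicate that $t$ is one of the first $n$ rounds after $\tau'$ in which an $i$-neighbor of $z^\alpha$ is visited. Set all $\pi_i^t=0$ if $z^\alpha$ is undefined. Then $\pi_i^t$ is $\mathcal F_t$-measurable, and in each round it is nonzero for at most one $i$. With $w_i=\min\{1,1/(p_in)\}$, define

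$$Z_\alpha=\sum_{t,i}\pi_i^t\,(w_iI_i^t-2/n).$$

Since $w_i\le1$, we have $\mathbb Ee^{w_iI_i^t}\le e^{2p_iw_i}\le e^{2/n}$. Successive conditioning gives $\mathbb Ee^{Z_\alpha}\le1$. Hence $Z=\max\{0,\max_\alpha Z_\alpha\}$ satisfies $\mathbb Ee^Z\le b^3$, and Jensen's inequality gives $\mathbb EZ\le3\ln b$.

Now fix a realization and a visited $z$, and put $n=n(z)$. If at most one $n_i(z)$ is positive, (5) is immediate. Otherwise let $\tau$ be the first round at a neighbor of $z$. Let $\tau'$ be the first round at a neighbor of $z$ with respect to a different player. Then $z=z^\alpha$ for some $\alpha=(\tau,\tau',\iota,n)$.

These two players contribute at most $2$ to the left side of (5). Any other player with $n_i(z)>n$ contributes at most $1=\min\{1,n_i(z)/n\}$. For each remaining player, every visit to an $i$-neighbor comes after $\tau'$ and has $\pi_i^t=1$. The remaining players thus contribute at most

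$$\sum_{t,i}\pi_i^tw_iI_i^t=Z_\alpha+\frac2n\sum_{t,i}\pi_i^t\le Z+2\sum_i\min\{1,n_i(z)/n\}.$$

This proves (5).

*Step 3: an entropy bound.* For a fixed realization, let $\mathbf z$ be a random profile with law $n(\cdot)/b$, and let $\mathrm{Ent}$ denote entropy in bits. Given $\mathbf z_{-i}=z_{-i}$, the probability of $\mathbf z_i=z_i$ is $n(z)/(n(z)+n_i(z))$. Since $\min\{1,x\}\le\log_2(1+x)$ for $x\ge0$,

$$\sum_i\sum_zn(z)\min\Big\{1,\frac{n_i(z)}{n(z)}\Big\}\le b\sum_i\mathrm{Ent}(\mathbf z_i\mid\mathbf z_{-i})\le b\,\mathrm{Ent}(\mathbf z)\le b\log_2b .$$

The middle step is Han's inequality. It follows from the chain rule, because conditioning reduces entropy.

Multiplying (5) by $n(z)$ and summing over $z$ now gives $\sum_iW_i\le b(2+Z+3\log_2b)$. Take expectations and use (4) to finish the proof. ∎

Next we construct the functions $f_i$. Fix $\chi\in C^\infty(\mathbb R)$ that vanishes outside $[-1,1]$, satisfies $|\chi|\le1$, and equals $-x$ on $[-1/2,1/2]$. Choose $\rho\in(0,1/8]$ with $2\rho\|\chi''\|_\infty\le(L-\beta)/(L+\beta)$. For signs $\omega\in\{\pm1\}^M$ and $0\le m\le M$, define

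$$\theta_m=2\sum_{l=1}^m\omega_l\rho^l,\qquad J_m=[\theta_m-\rho^m,\theta_m+\rho^m],$$

$$f^{[m]}(x)=\frac{L+\beta}2\Big[\frac{\|x\|^2}2+\sum_{l=0}^{m-1}2\omega_{l+1}\rho^{2l+1}\chi\Big(\frac{x^{(1)}-\theta_l}{\rho^l}\Big)\Big],\qquad f=f^{[M]}.$$

Both $J_m$ and $f^{[m]}$ depend only on the first $m$ signs.

**Lemma 3.** *The following statements hold.*

*(a) $\beta I\preceq\nabla^2f\preceq LI$, and $f$ is minimized at $\theta_M\mathbf e_1\in\mathcal A_i$.*

*(b) Given the first $m$ signs, the $2^j$ possible intervals $J_{m+j}$ are disjoint subsets of $J_m$.*

*(c) If $x^{(1)}\notin J_m$, then $f(x)=f^{[m]}(x)$. If also $m<M$, then $|x^{(1)}-\theta_M|\ge\rho^m/2$.*

*(d) $|f-f^{[m]}|\le L\rho^{2m}/3$. In particular, $|f|\le5LD^2/6$ on $\mathcal A_i$.*

**Proof.** The two choices of $J_{l+1}$ are disjoint. Since $3\rho\le1/2$, both lie within distance $\rho^l/2$ of $\theta_l$. The $l$th summand vanishes outside $J_l$. These facts give (b) and (c).

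On $J_{l+1}$ the $l$th summand is affine with slope $\theta_l-\theta_{l+1}$. Its second derivative therefore vanishes outside $J_l\setminus J_{l+1}$, and its absolute value is at most $(L-\beta)/(L+\beta)$. These sets are disjoint for different $l$, which gives the Hessian bounds. On $J_M$ the slopes add up to $-\theta_M$, so $\nabla f(\theta_M\mathbf e_1)=0$. Since $|\theta_M|\le1$, this proves (a).

Finally, (d) follows from $2\rho/(1-\rho^2)\le1/3$. ∎

### 5.2. Proof of Theorem 1

Fix a centralized algorithm and a horizon $k$. Give the players independent uniform sign vectors of length $M$, and let $f_1,\dots,f_N$ be the resulting functions. The integer $M$ is specified in Step 4.

Put $\sigma=L/6$. By Lemma 3, every game $u_i=-f_i+h_i$ with smooth $h_i(a_{-i})$ bounded by $\sigma$ belongs to $\mathfrak G$. Its equilibrium $a^*$ consists of the minimizers of the $f_i$.

**Step 1: an ideal experiment.** Let $q(y)=\sigma^{-1}\cos^2(\pi y/(2\sigma))$ on $[-\sigma,\sigma]$, and let $q=0$ elsewhere. Give each player an independent list of i.i.d. variables with density $q$.

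When $i$ first receives at a given value of $a_{-i}$, define $h_i(a_{-i})$ to be the next entry of its list, and keep this value afterwards. Every reception returns $-f_i(a_i)+h_i(a_{-i})$. Denote this experiment by $\mathbb P$. We claim that

$$\sup_{\text{games as in Theorem 1}}\mathbb E\|\hat a_k-a^*\|^2\ \ge\ \mathbb E_{\mathbb P}\|\hat a_k-a^*\|^2. \tag{6}$$

To see this, take $\varepsilon\in(0,1)$. For each $i$, tile the space of $a_{-i}$ by cubes of side $\varepsilon$, with an independent uniform shift. The *core* of a cube is the concentric cube of side $(1-\varepsilon)\varepsilon$. On each cube, let $h_i$ be an independent $q$-distributed coefficient times a smooth bump. The bump takes values in $[0,1]$, equals $1$ on the core, and is supported in the interior of the cube. Every realization is a game of the required form.

We may draw each coefficient from the player's list when it is first needed, without changing the law of the run. Suppose that in the ideal run all points $\hat a_{-i,t}$, $t\le k$, lie in cores, and that distinct points lie in distinct cubes. Then the two runs coincide.

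The ideal run has finitely many points and depends neither on $\varepsilon$ nor on the shifts. Hence this event has probability tending to $1$ as $\varepsilon\to0$. The squared error is at most $4D^2N$, so (6) follows. In the rest of this proof, $\mathbb E$ refers to $\mathbb P$.

**Step 2: counting comparisons.** Split the $k$ rounds into blocks of length $B$, the last possibly shorter. Take $B=\lceil H\rceil$ if $\Lambda=\ln(eH)$, and $B=k$ otherwise.

The *anchor* of a reception of $i$ at round $t$ is the first round $t'\le t$ in which $i$ receives with $\hat a_{-i,t'}=\hat a_{-i,t}$. The received values satisfy

$$\hat u_{i,t}=\hat u_{i,t'}+f_i(\hat a_{i,t'})-f_i(\hat a_{i,t}). \tag{7}$$

Call the reception a *comparison* if $\hat a_{i,t}\ne\hat a_{i,t'}$. Call a comparison *new* if at least one of these two actions was neither applied by $i$ in an earlier block nor involved in an earlier comparison of $i$. Let $r_i$ count the new comparisons of $i$. We show that

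$$\sum_i\mathbb Er_i/p_i\le31\Lambda k. \tag{8}$$

First, $\mathbb Er_i\le p_ik$, so the left side is at most $Nk$.

Second, take a vector space with a basis $\{v_{i,x}\}$ indexed by players and their actions. Represent a profile $a$ by $\sum_iv_{i,a_i}$. Each comparison gives a difference $v_{i,x}-v_{i,x'}$ in the span of the $k$ applied profiles. For a new comparison, this difference contains a basis vector absent from all earlier comparisons of $i$ and from all comparisons of other players. The new comparisons thus give linearly independent vectors. Hence $\sum_ir_i\le k$, and the left side of (8) is at most $k/p_{\min}$.

It remains to treat $\Lambda=\ln(eH)$. Suppose that a new comparison of $i$ at round $t$ has its anchor in an earlier block. Then $i$ is the unique player whose current action was not applied in an earlier block. This player is determined before the indicators of round $t$ are drawn. Such comparisons therefore contribute at most $1$ per round to the left side of (8).

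Any other new comparison has its anchor in its own block. It is also the first reception of $i$ at $\hat a_t$, since an earlier one would have compared the same two actions. It is therefore a match within that block. Applying Lemma 2 to each block bounds the left side of (8) by $k+15k\ln(eB)\le31k\ln(eH)$.

**Step 3: anchors carry little information.** Fix a player $i$, and let $J_m$ denote its intervals. Let $m_0\ge0$ be the least integer with $5p_ik\rho^{4m_0}\le1/128$. By minimality,

$$\rho^{2m_0}\ge c\,s_i(k). \tag{9}$$

Define a second experiment $\mathbb Q$ by one change. At a reception of $i$ that is its own anchor, return $-f_i^{[m_0]}(\hat a_{i,t})$ plus the next list entry. All other receptions of $i$ still follow (7) with the full function $f_i$.

The function $\sqrt q$ is absolutely continuous and $\int((\sqrt q)')^2=\pi^2/(4\sigma^2)$. Hence, for every shift $\Delta$,

$$\int\sqrt{q(y)q(y-\Delta)}\,dy=1-\tfrac12\big\|\sqrt q-\sqrt{q(\cdot-\Delta)}\big\|_{L^2}^2\ge1-\frac{\pi^2\Delta^2}{8\sigma^2}.$$

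By Lemma 3(d), the shifts between the two experiments are at most $2\sigma\rho^{2m_0}$. They matter only when $I_i^t=1$. Given the signs, the seed and any history, the two laws of the next round thus have Hellinger affinity at least $1-5p_i\rho^{4m_0}$.

Integrating out the rounds from last to first shows that the joint laws of signs, seed and observations have affinity at least $(1-5p_i\rho^{4m_0})^k\ge1-1/128$. Two laws with affinity $A$ have total variation distance at most $\sqrt{1-A^2}$. Therefore

$$\|\mathbb P-\mathbb Q\|_{\rm TV}\le1/8. \tag{10}$$

**Step 4: comparisons reveal few signs.** Consider a simulator that knows all random inputs except the signs of player $i$ beyond $m_0$. It can generate the run under $\mathbb Q$ by requesting exact values of $f_i$ at

- the two actions of each new comparison of $i$;
- all actions applied by $i$ in a block, at the end of each block except the last.

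These requests supply every value needed in (7). Let $r=\lfloor4\mathbb Er_i\rfloor$, so that $\mathbb P(r_i>r)\le1/4$ by Markov's inequality. Stop the simulator if an $(r+1)$th new comparison arises. If none arises, let it make one final request at $\hat a_{i,k}$.

We answer a request for a finite set $F$ by disclosing further signs one at a time. We stop when the current interval $J_m$ contains the first coordinate of no point of $F$, or when $m=M$. By Lemma 3(c), the disclosed signs determine the requested values.

The undisclosed signs remain independent and uniform. By Lemma 3(b), a request discloses more than $j$ signs with conditional probability at most $|F|2^{-j}$. Its expected number of disclosures is thus at most

$$\sum_{j\ge0}\min\{1,|F|2^{-j}\}\le\log_2|F|+3.$$

The expected total over all requests is at most

$$4r+3+(\lceil k/B\rceil-1)(\log_2B+3)\ \le\ U:=16\,\mathbb Er_i+3+4\Lambda k/H .$$

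Put $m_1=m_0+\lceil4U\rceil$. Since $r_i\le k$, the number $m_1$ has an upper bound independent of $M$. We choose $M$ larger than these bounds for all players.

If the simulator finishes and $\hat a_{i,k}^{(1)}\in J_{m_1}$, then more than $4U$ signs have been disclosed. Markov's inequality gives

$$\mathbb Q\big(r_i\le r,\ \hat a_{i,k}^{(1)}\in J_{m_1}\big)\le1/4 .$$

Together with (10), this yields $\mathbb P(\hat a_{i,k}^{(1)}\in J_{m_1})\le1/4+1/8+1/4=5/8$. By Lemma 3(c) and (9),

$$\mathbb E\|\hat a_{i,k}-a_i^*\|^2\ge\tfrac3{32}\rho^{2m_1}\ge c\,s_i(k)\exp\big(-C_1(\mathbb Er_i+\Lambda k/H)\big). \tag{11}$$

**Step 5: summation.** Set $T_i=C_1(\mathbb Er_i+\Lambda k/H)/p_i$. By (8) and the definition of $H$, we have $\sum_iT_i\le32C_1\Lambda k$. Summing (11) over $i$ gives

$$\mathbb E\|\hat a_k-a^*\|^2\ge c\sum_is_i(k)e^{-p_iT_i}\ge c\,\Psi(k,32C_1\Lambda k).$$

The theorem follows from (6). ∎

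### 5.3. Proof of Theorem 2

**Step 1: one update.** The map $\mathcal T(x)=P_{\mathcal A}(x+\gamma g(x))$ fixes $a^*$. By Assumption 1,

$$\|\mathcal T(x)-a^*\|^2\le(1-2\gamma\beta+\gamma^2L^2)\|x-a^*\|^2=(1-\kappa)\|x-a^*\|^2. \tag{12}$$

Condition on the input $x$ of $\mathrm{Step}(S,n,\delta)$. Let $x^+$ be its output, and put $V=\sum_{i\notin S}s_i(n)+N\delta^2$. A player that has an estimate satisfies

$$\|x_i^+-a_i^*\|^2\le(1+\kappa/2)\|\mathcal T_i(x)-a_i^*\|^2+(1+2/\kappa)\gamma^2\|\tilde g_i-g_i(x)\|^2 .$$

There are three kinds of players.

- If $i\notin S$ and $p_in\ge1$, the variance of $\tilde g_i$ is at most $d^2G^2/(p_in\,s_i(n))\le2d^2G^2s_i(n)$. By Lemma 1, the squared biases of these players sum to at most $CV$.
- If $i\notin S$ and $p_in<1$, then $\|x_i^+-a_i^*\|^2\le4D^2\le6D^2s_i(n)$.
- If $i\in S$, it has no estimate with probability at most $(d+1)e^{-b_0}=\kappa/4$, and then $x_i^+=x_i$. Otherwise the mean value theorem gives $\|\tilde g_i-g_i(x)\|^2\le4dL^2D^2\delta^2$.

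Since $(1+\kappa/2)(1-\kappa)+\kappa/4\le1-\kappa/4$, summing over the players gives

$$\mathbb E\|x^+-a^*\|^2\le(1-\kappa/4)\|x-a^*\|^2+CV. \tag{13}$$

Moreover, every profile applied during the routine satisfies $\|\hat a-x\|^2\le4D^2V$.

**Step 2: stages and epochs.** In stage $\ell$ of epoch $K$ we have $1+p_in_\ell\ge2^{-\ell-1}(1+p_iK)$, so $s_i(n_\ell)\le2^\ell s_i(K)$. For $i\notin S_\ell$ we also have $s_i(K)\le2^\ell\min\{s_i(K),\nu_K/p_i\}$. By (2), it follows that $V\le2\cdot4^\ell\Psi(K)$.

Write $E=\mathbb E\|x-a^*\|^2$. By (13) and the choice of $j_0$, the stage replaces $E$ by at most $E/8+C_24^\ell\Psi(K)$. Let $C_3=\max\{8C_2,12D^2\}$. If $E\le C_34^\ell\Psi(K)$ before the stage, then $E\le C_34^{\ell-1}\Psi(K)$ after it.

By the definition of $\ell_K$, an epoch that starts with $E\le C_3\Psi(K/2)$ therefore ends with $E\le C_3\Psi(K)$. The first epoch starts in this way, because $\Psi(1/2)\ge N/3$. Thus all epochs do.

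Minimality of $\ell_K$ and monotonicity of $\Psi$ give $4^{\ell_K}\Psi(K)\le4\Psi(K/2)$. Using (13) for the updates inside a stage, we obtain for every round $k$ of epoch $K$

$$\mathbb E\|\hat a_k-a^*\|^2\le C\Psi(K/2). \tag{14}$$

**Step 3: elapsed time.** Player $i$ belongs to at most $\ln^+(p_is_i(K)/\nu_K)/\ln2$ of the sets $S_\ell$. By (2), the length of epoch $K$ is at most

$$j_0\sum_{\ell\ge1}\Big(n_\ell+(d+1)\sum_{i\in S_\ell}\frac{b_0+1}{p_i}\Big)\le j_0\Big(1+\frac{(d+1)(b_0+1)}{\ln2}\Big)K=:C_4K .$$

A round $k$ in this epoch thus satisfies $k\le2C_4K$, that is, $K/2\ge ck$ with $c=1/(4C_4)$. Since $s_i(ck)\le c^{-1/2}s_i(k)$, we have $\Psi(K/2)\le c^{-1/2}\Psi(k,ck)$. The theorem follows from (14). ∎

### 5.4. Proof of Corollary 1

If all $p_i=p$, convexity gives $\Psi(k,T)=N(1+pk)^{-1/2}e^{-pT/N}$. Theorems 1 and 2 then give (i).

In general, the allocation $T_i=T/(p_iH)$ is feasible in (1), and every feasible allocation has $p_iT_i\le T/H$ for some $i$. Therefore

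$$(1+k)^{-1/2}e^{-T/H}\le\Psi(k,T)\le Ne^{-T/H}.$$

Substituting into the two theorems and taking logarithms gives (ii). ∎

### 5.5. Proof of Theorem 3

Let $E_k=\mathbb E\|a_k-a^*\|^2$ and $\gamma_k=2/(\beta(k+1))$. Let $\zeta_k$ be the conditional bias of $(\hat g_{i,k})_i$ given the past. Lemma 1 gives $\|\zeta_k\|^2\le CN\delta_k^2$. By nonexpansiveness of the projection and Assumption 2,

$$E_{k+1}\le E_k+2\gamma_k\mathbb E\langle g(a_k)+\zeta_k,a_k-a^*\rangle+\frac{\gamma_k^2Nd^2G^2}{p\delta_k^2}.$$

We have $\langle g(a_k),a_k-a^*\rangle\le-\beta\|a_k-a^*\|^2$ and $2\langle\zeta_k,a_k-a^*\rangle\le\beta\|a_k-a^*\|^2+\|\zeta_k\|^2/\beta$. Hence

$$E_{k+1}\le\frac{k-1}{k+1}E_k+\frac{CN}{k+1}\Big(\frac1{\sqrt{pk}}+\frac1{pk}\Big).$$

Multiplying by $k(k+1)$ and telescoping yields $E_k\le CN((pk)^{-1/2}+(pk)^{-1})$ for $k\ge2$. For $pk\le1$ we use $E_k\le4D^2N$ instead. Together these give $E_k\le CN(1+pk)^{-1/2}$ for all $k$.

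Since $\|\hat a_k-a_k\|^2\le4D^2N\delta_k^2$, the same bound holds for the applied profile. Finally, if $k\le N/(p\Lambda)$, Corollary 1(i) gives $\mathcal R(k)\ge cN(1+pk)^{-1/2}$. ∎

## 6. An Application to Fog Computing

We evaluate the bounds for a network of service providers, the application that motivates [1]. The statements concern the worst case over $\mathfrak G$, not a particular pricing model.

Let $N\ge4$ be a square. Suppose that $\sqrt N$ mobile providers have $p_i=1/N$, and that all other providers have perfect channels. The expected fraction of lost feedback is below $N^{-1/2}$. Nevertheless, $H$ is of order $N^{3/2}$, and $\Lambda\le C\ln N$.

Keeping only the mobile providers in (1) and applying Jensen's inequality gives

$$\Psi(k,T)\ge\sqrt N\,(1+k/N)^{-1/2}e^{-T/N^{3/2}}.$$

On the other hand, $\Psi(k,T)\le\sum_is_i(k)\le2N/\sqrt k$. By Theorems 1 and 2,

$$cN/\sqrt k\le\mathcal R(k)\le CN/\sqrt k\qquad\text{for }N\le k\le N^{3/2}/\ln N .$$

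With lossless bandit feedback, or with gradient feedback over the same lossy channels, the error decays geometrically on the time scale $N$. This follows from Corollary 1 and Remark 2. Thus losing a vanishing fraction of the bandit feedback prolongs the polynomial regime by a factor of order at least $\sqrt N/\ln N$, whatever the algorithm.

## 7. Conclusion

This paper characterized the minimax error of equilibrium learning with lossy bandits by a water-filling formula, up to constants and a factor $\Lambda\le\ln(e\sum_i1/p_i)$ in the time budget. With a common reception probability $p$, the error of OGD-lb can be reduced to order $N(1+pk)^{-1/2}$. No algorithm does better in order during the first $N/(p\Lambda)$ rounds. Afterwards geometric convergence becomes possible, and the costs of the players' channels add up. We have not determined whether the factor $\Lambda$ can be removed, nor the minimax error when the derivatives of each utility in the opponents' actions are uniformly bounded.
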